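# Label noise versus consistent learnability: agnostic learning without measurability assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pestov showed that, under Martin's Axiom, every concept class of finite VC dimension is PAC learnable, although some of its consistent learning rules may fail. We ask whether such learnability survives label noise. We prove in ZFC that an arbitrary class of universally measurable sets is agnostically learnable, by a possibly improper rule, if and only if *all* its consistent rules are PAC. The same condition is already necessary for one rule to handle both correct labels and labels flipped at a single, arbitrarily small rate. It lies strictly between PAC learnability and the uniform Glivenko–Cantelli property. In particular, realizable and agnostic learnability differ for binary classification with Borel concepts, and adding one concept can destroy agnostic learnability.

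## I. Introduction

The theory of binary classification rests on the following equivalence (see [2], [10]).

**Theorem 1.** *For a suitably measurable concept class, the following are equivalent: finite VC dimension, PAC learnability, consistent PAC learnability, agnostic PAC learnability, and the uniform Glivenko–Cantelli property.*

Measurability of the individual concepts is not enough. Under the Continuum Hypothesis (CH), Durst and Dudley [5] found a class of VC dimension one that is not Glivenko–Cantelli. Blumer, Ehrenfeucht, Haussler and Warmuth [2] added a concept to it and obtained a consistent rule that does not learn. Campos, Fernandes and Rodrigues [4] recently obtained such a rule in ZFC. In the positive direction, Pestov [11] proved under Martin's Axiom (MA) that finite VC dimension always implies PAC learnability. His "first in, first served" rule returns the first consistent concept in a minimal well-ordering of the class.

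The loss of consistent learnability may look harmless, since a learner needs only one good rule. But Pestov's rule relies on the labels being correct. What happens if they might not be? The usual reductions from noisy to noiseless learning, such as [9], produce candidates from one part of the sample and validate them on another. This uses Fubini's theorem, which is unavailable here.

It turns out that one bad consistent rule prevents *every* rule from coping with noise of unknown rate, and that there is no other obstacle.

**Theorem 2 (ZFC).** *For every nonempty class $\mathscr C$ of universally measurable subsets of a standard Borel space $\Omega$, the following are equivalent.*

1. *$\mathscr C$ is agnostically PAC learnable, improper rules being allowed.*
2. *For some $\rho\in(0,1/2)$, a single rule is PAC for $\mathscr C$ both at noise rate $0$ and at noise rate $\rho$.*
3. *$\mathscr C$ is consistently PAC learnable.*
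4. *$\mathscr C$ is uniform Glivenko–Cantelli with regard to the family of measures*
$$\mathcal P_{\mathscr C}=\{\mu:\ \mu(C\triangle C')=1\text{ for some }C,C'\in\mathscr C\}.$$

*When they hold, there is a rule with agnostic excess error $O\big(n^{-1/4}\log(n/\delta)\big)$ on $n\ge2$ examples, with confidence $1-\delta$. The implied constant depends only on $\mathscr C$.*

Thus Theorem 1 splits into the chain
$$\text{uniform Glivenko–Cantelli}\ \Rightarrow\ \big(\text{agnostic}\Leftrightarrow\text{consistent}\big)\ \Rightarrow\ \text{PAC}\ \Rightarrow\ \text{finite VC dimension}.$$
The last arrow is reversible under MA by [11]. We show in ZFC that the other two are not.

Krapp and Wirth [10] and Gupta [7] study regularity hypotheses that make the classical proofs valid. Theorem 2 has no such hypothesis. Closest in spirit is Talagrand's description of Glivenko–Cantelli classes without measurability assumptions [13], and Lemma 8 below is a quantitative relative of his localization of instability. Its proof uses a known entropy argument, by which conditioning makes exchangeable variables nearly independent [3], [12]. Our agnostic rule adapts the idea of repeatedly patching a decision list, from multi-group learning [6], [14].

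After fixing the setting, we add noise to the classical examples and isolate the obstruction. We then build an agnostic rule for every class that is free of it.

## II. The setting

The domain $\Omega$ is a standard Borel space. Measures are Borel probability measures, identified with their completions. Concepts and hypotheses are universally measurable sets, identified with their indicator functions. Logarithms are natural.

A *rule* is any map from finite labelled samples to hypotheses. It is *proper* if its values lie in $\mathscr C$. A statement about a random sample holds *with confidence $1-\delta$* if it holds on a measurable set of probability at least $1-\delta$.

In [11], rules are proper and their error must be a measurable function of the sample. We impose neither requirement. Our impossibility results therefore apply to the rules of [11] as well. We do not claim that the error of the rule built in Section IV is measurable.

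For a measure $P$ on $\Omega\times\{0,1\}$, put $\operatorname{er}_P(H)=P\{(x,y):H(x)\ne y\}$. A rule $\mathcal L$ is *agnostically PAC* if for all $\epsilon,\delta>0$ there is $s$ such that, for all $P$ and $n\ge s$, a sample $S\sim P^n$ satisfies
$$\operatorname{er}_P(\mathcal L(S))\le\inf_{C\in\mathscr C}\operatorname{er}_P(C)+\epsilon$$
with confidence $1-\delta$.

Let $P(\mu,C,\rho)$ be the law of $(x,y)$, where $x\sim\mu$ and $y$ is the label $C(x)$ flipped independently with probability $\rho$ [1]. For this law,
$$\operatorname{er}_P(H)=\rho+(1-2\rho)\,\mu(H\triangle C).\tag{1}$$
A rule is *PAC at noise rate $\rho$* if, on $n\ge s(\epsilon,\delta)$ examples from $P(\mu,C,\rho)$, it achieves $\mu(\mathcal L(S)\triangle C)\le\epsilon$ with confidence $1-\delta$, for all $\mu$ and all $C\in\mathscr C$. Plain *PAC* refers to $\rho=0$.

A proper rule is *consistent* if it reproduces the labels whenever some concept does. The class is *consistently PAC learnable* if every consistent rule, measurable or not, is PAC.

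Write $\mu_n$ for the empirical measure. The class is *uniform Glivenko–Cantelli with regard to $\mathcal P$* if $\sup_{C\in\mathscr C}|\mu_n(C)-\mu(C)|<\epsilon$ with confidence $1-\delta$, for all $\mu\in\mathcal P$ and $n\ge s(\epsilon,\delta)$. When $\mathcal P$ is omitted, it consists of all measures.

We use Haussler's packing bound [8]. If $\mathscr C$ has VC dimension $d$, then for every $\mu$ and $\eta\in(0,1)$ there is a subclass of size at most
$$e(d+1)(2e/\eta)^d\tag{2}$$
that is $\eta$-dense for the distance $\mu(C\triangle D)$. The bound concerns finite separated subclasses, so it needs no regularity of $\mathscr C$.

We also use the chain rule for relative entropy and two standard consequences of data processing:
$$\nu(Z)\log\frac1{\mu(Z)}\le \mathrm{KL}(\nu\|\mu)+\log2,\qquad \nu(Z)=1\ \Rightarrow\ \mu(Z)\ge e^{-\mathrm{KL}(\nu\|\mu)}.\tag{3}$$

## III. The classical examples with noisy labels

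Noise at a known rate does no harm to Pestov's method.

**Proposition 3 (MA).** *Let $\mathscr C$ be a class of Borel sets of finite VC dimension $d$. For each $\rho\in[0,1/2)$, some proper rule is PAC at noise rate $\rho$.*

*Proof.* Give $\mathscr C$ a minimal well-ordering. Return the first concept with empirical error at most $\rho+n^{-1/4}$, or any concept if there is none. By Hoeffding's inequality, the target $C$ qualifies with probability tending to one uniformly. The output then lies in the initial segment ending at $C$, which has cardinality less than continuum.

The error sets $\{(x,y):D(x)\neq y\}$ of the concepts $D$ in this segment form a class of VC dimension at most $d$. Under MA, such a class of cardinality less than continuum is uniform Glivenko–Cantelli, with a bound depending only on $d$ [11, Lemma 10]. Now apply (1). ∎

The difficulty is to handle two rates with one rule.

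**Example 4 (CH).** Well-order $\Omega=[0,1]$ in type $\omega_1$. Let $\mathscr D$ be the Durst–Dudley class of all proper initial segments. These are countable, and each finite set lies in one of them. The class of Blumer et al. is $\mathscr D\cup\{\Omega\}$.

Let $\lambda$ be Lebesgue measure, and compare two sources of data.

- The target is $\Omega$, the measure is $\lambda$, and the noise rate is $\rho$.
- There is no noise. The measure puts mass $1-\rho$ uniformly on a large finite set $T$, and distributes mass $\rho$ according to $\lambda$. The target is a countable segment containing $T$.

If $T$ is itself drawn from $\lambda$, the two sources produce almost identically distributed samples. Yet the first requires the prediction $1$ on $\lambda$-most points, and the second requires the prediction $0$ there.

The following definition extracts what this comparison needs. Given $C\in\mathscr C$ and a measure $\nu$, call $D\in\mathscr C$ an *impostor* on $\sigma\in\Omega^M$ if
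$$D\text{ agrees with }C\text{ on }\sigma\qquad\text{and}\qquad\nu(D\triangle C)\ge1-1/M.$$
The class *has impostors of order $M$* if, for some $C$ and $\nu$, the set of tuples admitting an impostor has outer $\nu^M$-measure at least $1/2$.

**Lemma 5.** *Let $0<\rho<1/2$. Suppose that a rule $\mathcal L$, run on $m\geq1$ examples, achieves each of the following with confidence $0.9$, for all $\mu$ and $C\in\mathscr C$:*

*(a) $\mu(\mathcal L(S)\triangle C)\le\rho/4$ at noise rate $0$;*

*(b) $\mu(\mathcal L(S)\triangle C)\le1/2$ at noise rate $\rho$.*

*Then $\mathscr C$ has no impostors of order $M=50m^2$.*

*Proof.* Suppose $C$ and $\nu$ witness the contrary, and let $P=P(\nu,C,\rho)$. By (b), there is a Borel set $G$ of samples with $P^m(G)\ge0.9$ on which $\nu(\mathcal L(S)\triangle C)\le1/2$.

For $\sigma=(x_1,\dots,x_M)$, define a law $P_\sigma$ as follows. With probability $1-\rho$, choose a uniform index $i$ and emit $(x_i,C(x_i))$. Otherwise draw $x\sim\nu$ and emit $(x,1-C(x))$. The function $f(\sigma)=1-P_\sigma^m(G)$ is $\nu^M$-measurable.

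Draw $\sigma\sim\nu^M$, and then $m$ examples from $P_\sigma$. Some index is repeated with probability at most $m^2/(2M)=0.01$. If each repetition is replaced by a fresh point from $\nu$, labelled by $C$, the sample has law exactly $P^m$. Hence $\mathbb Ef\le0.11$, and $\nu^M\{f\ge1/4\}\le0.44$. So some $\sigma$ with $f(\sigma)<1/4$ admits an impostor $D$.

Let $\nu'$ be $\nu$ conditioned on $D\triangle C$, and put
$$\mu=\frac{1-\rho}{M}\sum_{i=1}^M\delta_{x_i}+\rho\,\nu'.$$
The noiseless law $Q=P(\mu,D,0)$ is just $P_\sigma$ with $\nu$ replaced by $\nu'$. Its total variation distance from $P_\sigma$ is at most $1/M$, so $Q^m(G)\ge3/4-m/M>0.7$.

For $S\in G$, the hypothesis $\mathcal L(S)$ agrees with $C$ on a set of $\nu$-measure at least $1/2$. Therefore
$$\mu(\mathcal L(S)\triangle D)\ge\rho\,(1/2-1/M)>\rho/4.$$
This contradicts (a). ∎

The same proof applies to randomized rules, with $G$ a measurable set of pairs consisting of a sample and a seed.

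The class $\mathscr D\cup\{\Omega\}$ has impostors of all orders. So it is learnable at each noise rate below $1/2$ separately, but no rule learns it both at rate $0$ and at a positive rate.

The class $\mathscr D$ behaves differently. Every class of countable sets of finite VC dimension is consistently PAC learnable. Indeed, $\mu(D\triangle C)$ depends only on the intersections of the concepts with the countable set of atoms of $\mu$. These intersections form a universally separable class, to which the distribution-free bound of [2] applies. By Theorem 2, $\mathscr D$ is agnostically learnable, although it is not Glivenko–Cantelli.

**Remark 6.** Improper rules are needed for this. Let $a$ be the first point of the well-ordering. Give mass $1/3$ to $(a,0)$, and mass $2/3$ to $\lambda$ with label $1$. The empty segment has error $2/3$, and all others have error $1$. For large $m$, a proper agnostic rule for $\mathscr D$ must therefore return $\emptyset$ on a Borel set of $m$-samples of probability at least $0.9$.

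By the coupling in Lemma 5, this set keeps probability at least $0.89$ when $\lambda$ is replaced by the uniform measure on a suitable finite tuple. But now a long segment has error $1/3$, while $\emptyset$ still has error $2/3$.

A routine Bernstein-type recursion gives both separations without CH.

**Example 7 (ZFC).** List all compact subsets of positive Lebesgue measure of the cubes $[0,1]^M$, $M\ge1$, in order type $2^{\aleph_0}$. From each in turn choose a point none of whose coordinates has been used before. This is possible because fewer than continuum numbers have been used, while continuum many first coordinates have a section of positive measure. Choose an unused one and continue inside its section.

The sets of coordinates of the chosen points, together with $\emptyset$, form a class $\mathscr T$ of pairwise disjoint finite sets. For each $M$, the $M$-tuples contained in a member of $\mathscr T$ have outer measure one.

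The class $\mathscr T$ has VC dimension one and is not Glivenko–Cantelli. Its members are countable, so it is agnostically learnable by Theorem 2.

The class $\mathscr T\cup\{\Omega\}$ has VC dimension two. It has impostors of all orders, with $C=\Omega$ and $\nu=\lambda$, so it is not agnostically learnable. It is nevertheless PAC learnable in the sense of [11]. Put $\emptyset$ and $\Omega$ first, and return the first consistent concept. With target $C$, the output is always the first consistent member of the list $\emptyset,\Omega,C$. This rule is PAC and has measurable error.

## IV. Learnability in the absence of impostors

In the next three lemmas, **$\mathscr C$ has no impostors of order $M$**, for a fixed $M$.

Its VC dimension is then less than $M^2$. Otherwise, take $\nu$ uniform on a shattered set of size $M^2$, and take $C$ containing that set. A concept that cuts out exactly the sampled points is an impostor.

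The first step improves the probability $1/2$ in the definition to an exponentially small one, with a base of our choice.

**Lemma 8.** *Fix $\mu$, a concept $C$, a $\mu$-measurable set $B$, and $\theta\in(0,1/2]$. Let $F_k$ be the set of tuples in $B^k$ on which $C$ agrees with some $D\in\mathscr C$ satisfying*
$$\mu\big(B\setminus(D\triangle C)\big)\le\theta^{7M}.\tag{4}$$
*If $k$ is a multiple of $2M$ and $k\ge18M^2\log(1/\theta)$, then $F_k$ has outer $\mu^k$-measure at most $\theta^k$.*

*Proof.* Enlarging $B$ by a null set, assume it is Borel. Write $L=\log(1/\theta)$ and $k=2rM$, so that $r\ge9LM$.

Let $\widehat F\subseteq B^M$ be a Borel superset of $F_M$ of least $\mu^M$-measure. Let $\Gamma\subseteq B^k$ consist of the tuples all of whose $M$-term subtuples, taken in any order, lie in $\widehat F$. The set $\Gamma$ is Borel, is invariant under permutations, and contains $F_k$. Suppose for a contradiction that $\mu^k(\Gamma)>\theta^k$.

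Let $(X_1,\dots,X_k)$ have law $\mu^k$ conditioned on $\Gamma$. This sequence is exchangeable. Let $\nu_t$ be the conditional law of $X_{t+1}$ given $X_1,\dots,X_t$, and put $a_t=\mathbb E\,\mathrm{KL}(\nu_t\|\mu)\ge0$. By the chain rule,
$$a_0+\dots+a_{k-1}=\log\frac1{\mu^k(\Gamma)}\le kL.$$

Let $\Lambda_{t,j}$ be the conditional law of $(X_{t+1},\dots,X_{t+j})$ given $X_1,\dots,X_t$. All its marginals equal $\nu_t$, whence
$$\mathbb E\,\mathrm{KL}(\Lambda_{t,j}\|\nu_t^{\,j})=\mathbb E\,\mathrm{KL}(\Lambda_{t,j}\|\mu^j)-ja_t=\sum_{i=0}^{j-1}(a_{t+i}-a_t).\tag{5}$$
Taking $j=2$ shows that $(a_t)$ is nondecreasing. Thus $a_{rM}\le2L$, and some $t\in\{0,M,\dots,(r-1)M\}$ satisfies $a_{t+M}-a_t\le2L/r$. For this $t$ and $j=M$, the quantity (5) is at most $2LM/r$.

Applying Markov's inequality twice, we can fix values of $X_1,\dots,X_t$ for which $\nu=\nu_t$ and $\Lambda=\Lambda_{t,M}$ satisfy
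$$\mathrm{KL}(\nu\|\mu)\le6L,\qquad \mathrm{KL}(\Lambda\|\nu^M)\le\frac{6LM}r\le\frac23,\qquad\Lambda(\widehat F)=1,\qquad\nu(B)=1.$$
By (3), $\nu^M(\widehat F)\ge e^{-2/3}>1/2$. Every Borel subset of $\widehat F\setminus F_M$ is $\mu^M$-null, and hence $\nu^M$-null, since $\nu\ll\mu$. So $F_M$ has outer $\nu^M$-measure greater than $1/2$.

Finally, if $D$ satisfies (4), then (3) gives
$$\nu\big(B\setminus(D\triangle C)\big)\le\frac{6L+\log2}{7ML}\le\frac1M.$$
Thus every tuple in $F_M$ admits an impostor for $C$ and $\nu$, a contradiction. ∎

A concept may still differ, on the entire sample, from another concept that is very close to it in measure. The next lemma shows that almost all of this discrepancy avoids any given symmetric difference of concepts.

**Lemma 9.** *For $n\ge2$ and $\delta\in(0,1)$, there is an integer $k\geq2$, with $k=O(M^3\log n+\log(1/\delta))$, that has the following property. Given $\mu$ and two concepts, there are a subclass $\mathscr N$ containing them and a map $D\mapsto\widetilde D$ from $\mathscr C$ to $\mathscr N$ such that:*

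*(i) $|\mathscr N|^2\le\delta e^k$, and $\mu(D\triangle\widetilde D)\le1/n$ for all $D\in\mathscr C$;*

*(ii) with confidence $1-\delta$, simultaneously for all $D\in\mathscr C$ and $E,E'\in\mathscr N$,*
$$\mu_n\big((D\triangle\widetilde D)\cap(E\triangle E')\big)\le2k/n.\tag{6}$$

*Proof.* Put $\theta=1/(en)$ and $\eta=\theta^{7M}$. Let $\mathscr N$ consist of the two given concepts and an $\eta$-dense subclass as in (2). Choose $\widetilde D\in\mathscr N$ within distance $\eta$ of $D$. Since $\log|\mathscr N|=O(M^3\log n)$, we can choose $k$ of the stated size, independently of $\mu$, so that (i) and the hypotheses of Lemma 8 hold.

For $E,N\in\mathscr N$, let $F_k(E,N)$ be the set in Lemma 8 for $C=E$ and $B=E\triangle N$. The outer probability that some $k$ terms of the sample form a tuple in one of these sets is at most
$$|\mathscr N|^2n^k\theta^k=|\mathscr N|^2e^{-k}\le\delta.$$

Suppose this does not happen. Let $D\in\mathscr C$, $E\in\mathscr N$ and $B=E\triangle\widetilde D$. The part of $B$ on which $D$ agrees with $E$ is exactly $B\cap(D\triangle\widetilde D)$. It has measure at most $\eta$, so $D$ satisfies (4). Consequently this part contains fewer than $k$ terms of the sample. Now (6) follows from
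$$E\triangle E'\subseteq(E\triangle\widetilde D)\cup(E'\triangle\widetilde D).\qquad∎$$

We now define the agnostic rule. Fix $C_0\in\mathscr C$. Replacing every concept and hypothesis by its symmetric difference with $C_0$, and flipping all labels on $C_0$, preserves errors and impostors. So we may assume $\emptyset\in\mathscr C$. Put $\mathscr H_0=\{\emptyset\}$ and
$$\mathscr H_{j+1}=\Big\{\big(H\setminus(D_1\cup\dots\cup D_j)\big)\cup D\ :\ H\in\mathscr H_j,\ \ D_1,\dots,D_j,D\in\mathscr C\Big\}.$$
These classes increase with $j$. Each member of $\mathscr H_j$ is the value of a fixed Boolean expression in $j(j+1)/2$ concepts. It is contained in the union of the $j$ concepts that were added in the role of $D$.

Given $n\ge2$ examples, let $K=\lceil n^{1/4}\rceil$, and let $e_j$ be the least empirical error in $\mathscr H_j$. The rule $\mathcal A$ finds the first $j$ with
$$e_j-e_{j+1}\le1/K,\tag{7}$$
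and returns any $H\in\mathscr H_j$ of empirical error $e_j$. Since errors lie in $[0,1]$, we have $j<K$.

The empirical error of $H$ may be far below its true error. The proof compares $H$ with a hypothesis that has the same spurious advantage, so that the advantage cancels.

**Lemma 10.** *For every $P$, with confidence $1-2\delta$, the excess error of $\mathcal A$ is $O(kn^{-1/4})$, where $k$ is as in Lemma 9.*

*Proof.* Let $\mu$ be the marginal of $P$. Define the gain of a set by
$$g(A)=\int A(x)(2y-1)\,dP(x,y),$$
and let $g_n$ be its empirical version. Both are additive. Moreover $|g|\le\mu$, $|g_n|\le\mu_n$ and $\operatorname{er}_P(A)=P\{y=1\}-g(A)$.

Choose $C^*\in\mathscr C$ with error within $1/n$ of the infimum. Apply Lemma 9 to $\mu$ and the concepts $\emptyset$ and $C^*$.

Substituting members of $\mathscr N$ into the expressions for $\mathscr H_0,\dots,\mathscr H_{K-1}$ produces at most $K|\mathscr N|^{K^2}$ sets. They include $C^*$ and do not depend on the sample. By Hoeffding's inequality, all these sets $A$ satisfy
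$$|g_n(A)-g(A)|\le\tau:=2K\sqrt{k/n},\tag{8}$$
except with probability at most $2K|\mathscr N|^{K^2}e^{-2K^2k}\le e^{-k}\le\delta$. Fix a sample satisfying (6) and (8).

Let $H\in\mathscr H_j$ be the output. Obtain $\widetilde H$ by replacing each concept $D$ in its expression by $\widetilde D$. Let $W$ be the union of the replacements of the $j$ added concepts, and put $V=W\cup C^*$. Then $\widetilde H\subseteq W$.

The set $H\triangle\widetilde H$ is covered by at most $K^2$ sets of the form $D\triangle\widetilde D$. The set $V$ is a union of at most $K$ members of $\mathscr N$. Hence Lemma 9, with $E'=\emptyset$, gives
$$|g(H)-g(\widetilde H)|\le\frac{K^2}n,\qquad |g_n(H\cap V)-g_n(\widetilde H)|\le\frac{2kK^3}n.\tag{9}$$

Consider $H'=(H\setminus W)\cup C^*\in\mathscr H_{j+1}$. It coincides with $H$ outside $V$, and $H'\cap V=C^*$. By (7),
$$g_n(C^*)-g_n(H\cap V)=g_n(H')-g_n(H)\le1/K.$$
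Combine this with (9), and with (8) for $\widetilde H$ and $C^*$. We get
$$\operatorname{er}_P(H)-\operatorname{er}_P(C^*)=g(C^*)-g(H)\le\frac1K+2\tau+\frac{2kK^3+K^2}{n}=O(kn^{-1/4}).\qquad∎$$

### Proof of Theorem 2

Let $(\ast)$ be the statement that, for some $M$, the class has no impostors of order $M$.

The implication 1) ⇒ 2) follows from (1), and 2) ⇒ $(\ast)$ is Lemma 5. Lemma 10 gives $(\ast)$ ⇒ 1), together with the stated rate.

$(\ast)$ ⇒ 3). Apply Lemma 9 with the target $C$ in $\mathscr N$. If $D$ agrees with $C$ on the sample, then every sample point in $C\triangle\widetilde D$ lies in $D\triangle\widetilde D$. So (6) gives $\mu_n(C\triangle\widetilde D)\le2k/n$. Apply Hoeffding's inequality to the sets $C\triangle N$, $N\in\mathscr N$. With confidence $1-2\delta$, every consistent $D$ satisfies
$$\mu(C\triangle D)\le(2k+1)/n+\sqrt{k/n}.\tag{10}$$
The right side tends to zero, uniformly in $\mu$ and $C$.

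3) ⇒ $(\ast)$. Suppose there are impostors of every order $M$, witnessed by $C_M$ and $\nu_M$. On a sample of size $M$ labelled by $C_M$, return an impostor whenever one exists. On other samples return any concept, consistent if possible. This is a consistent rule. For every $M\ge3$, its error for $C_M$ and $\nu_M$ is at least $2/3$ with outer probability at least $1/2$. So it is not PAC.

$(\ast)$ ⇒ 4). If $\mu(C\triangle C')=1$, apply Lemma 9 with $C,C'\in\mathscr N$. Almost surely the sample lies in $C\triangle C'$, so (6) gives $\mu_n(D\triangle\widetilde D)\le2k/n$ for all $D$. Apply Hoeffding's inequality to the members of $\mathscr N$. With confidence $1-2\delta$, the quantity $\sup_D|\mu_n(D)-\mu(D)|$ is at most the right side of (10).

4) ⇒ $(\ast)$. Take $n$ such that, for every measure in $\mathcal P_{\mathscr C}$, all deviations are below $1/2$ with confidence $3/4$. Choose $M\ge6$ so large that a binomial variable with parameters $M$ and $1/3$ is at least $n$ with probability greater than $2/3$.

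Suppose $C$ and $\nu$ witness impostors of order $M$, and let $D_0$ be one of these impostors. One of the sets $C\setminus D_0$ and $D_0\setminus C$ has $\nu$-measure at least $1/3$. Call it $A$. Then $\nu'=\nu(\cdot\mid A)$ belongs to $\mathcal P_{\mathscr C}$, and $C$ has a constant value $b$ on $A$.

On a measurable set of $\nu^M$-probability greater than $1/2$, the tuple $\sigma$ has at least $n$ terms in $A$, and the first $n$ of them have all deviations from $\nu'$ below $1/2$. An impostor $D$ on such a tuple would have empirical measure $b$ on these terms, whereas $|\nu'(D)-b|\ge1-3/M\ge1/2$. So these tuples admit no impostor, a contradiction. ∎

**Corollary 11.** *(a) A class $\mathscr C$ is uniform Glivenko–Cantelli if and only if $\mathscr C\cup\{\emptyset,\Omega\}$ is agnostically learnable.*

*(b) If some rule has the agnostic guarantee with $\inf_C\operatorname{er}_P(C)$ multiplied by a finite constant, then $\mathscr C$ is agnostically learnable.*

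*Proof.* In (a), the family in condition 4) consists of all measures, and adding $\emptyset$ and $\Omega$ does not change the largest deviation. In (b), equation (1) shows that the rule satisfies the hypotheses of Lemma 5 for small $\rho$ and large $m$. ∎

## V. Conclusion

A good choice of well-ordering makes every VC class learnable under Martin's Axiom, and for Borel concepts it also handles any known noise rate below $1/2$. When the rate is unknown, learning is possible exactly when the choice among consistent concepts was immaterial in the first place. That equivalence holds in ZFC, with no regularity assumption on the class.

We have not determined the best rate. Our rule attains $n^{-1/4}$ up to a logarithm, against $n^{-1/2}$ for suitably measurable VC classes. It remains open whether some consistently learnable class has an agnostic rate polynomially slower than the classical one.

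## References

[1] D. Angluin and P. Laird, Learning from noisy examples, *Machine Learning* 2 (1988), 343–370.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *J. ACM* 36 (1989), 929–965.

[3] M. Berta, L. Gavalakis and I. Kontoyiannis, A third information-theoretic approach to finite de Finetti theorems, *ISIT* 2024.

[4] M. J. de Arruda Campos, G. Fernandes and V. de Oliveira Rodrigues, A Borel concept class of VC dimension one with a non-PAC consistent learner in ZFC, arXiv:2608.30246.

[5] M. Durst and R. M. Dudley, Empirical processes, Vapnik–Chervonenkis classes and Poisson processes, *Probab. Math. Statist.* 1 (1980), 109–115.

[6] I. Globus-Harris, M. Kearns and A. Roth, An algorithmic framework for bias bounties, *FAccT* 2022.

[7] D. Gupta, Null measurability at the symmetrization interface in VC learning, arXiv:2604.25028.

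[8] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory Ser. A* 69 (1995), 217–232.

[9] M. Hopkins, D. M. Kane, S. Lovett and G. Mahajan, Realizable learning is all you need, *COLT* 2022.

[10] L. S. Krapp and L. Wirth, Measurability in the fundamental theorem of statistical learning, preprint, 2024.

[11] V. Pestov, PAC learnability versus VC dimension: a footnote to a basic result of statistical learning, arXiv:1104.2097.

[12] P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, *SODA* 2012.

[13] M. Talagrand, The Glivenko–Cantelli problem, *Ann. Probab.* 15 (1987), 837–870.

[14] C. Tosh and D. Hsu, Simple and near-optimal algorithms for hidden stratification and multi-group learning, *ICML* 2022.
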